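# The rank of triangle structure: an inverse square law for embeddings of complex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional embeddings are a standard model of complex networks, and an abundance of triangles is a defining feature of such networks. Seshadhri, Sharma, Stolman and Goel proved that the two are incompatible in one dot product model. Chanpuriya et al. showed that the obstruction vanishes under a small change of model, given rank proportional to the maximum degree. We determine the rank that triangle structure requires over all factorizations and all monotone link functions. The answer depends only on the clustering coefficient $\tau$. Every graph, whatever its size and degrees, has a sparse embedding of rank $O(1/\tau^2)$ that retains 99% of its triangles. There are bounded degree graphs for which retaining even 1% needs rank $\Omega(1/(\tau^2\log(1/\tau)))$. This lower bound covers SVD, node2vec, and Euclidean and hyperbolic embeddings, at any numerical precision. We also prove that every graph has a constant rank model that approximates its degrees and the triangle counts of all its vertex subsets.

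## 1 Introduction

A common way to model a large network is to give each vertex a short vector, and to let the chance of an edge increase with a dot product. Spectral methods, block models and node2vec all work this way. It is therefore important to know which features of a network can survive such a representation.

Seshadhri, Sharma, Stolman and Goel [SSSG20] asked this about triangles. They took the edge probability to be $\vec v_x\cdot\vec v_y$, truncated to $[0,1]$, and proved that generating $\Omega(n)$ triangles among low degree vertices needs rank $\Omega(n/\log^2 n)$. Their experiments suggested that other models fail too. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [CMST20] then showed that the theorem depends on positive semidefiniteness. With two vectors per vertex, disjoint cliques have rank 3, and any graph of maximum degree $c$ has an exact representation of rank $2c+1$. Rank $O(\alpha^2)$ suffices for arboricity $\alpha$ [CRR+23].

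The original question remains. The lower bound holds for only one model, while the general upper bounds memorize the graph and make no use of its triangles. How much rank does triangle structure cost, if we may use the best model? We answer this up to a logarithmic factor. The cost *falls* as the network becomes richer in triangles.

We work with the following general model. An *embedding of rank $d$* consists of a matrix $M\in\mathbb R^{n\times n}$ of rank at most $d$, and a nondecreasing link function $f_x:\mathbb R\to[0,1]$ for each vertex $x$. Put $p_{xy}=f_x(M_{xy})$. The embedding generates a random graph by inserting each edge $\{x,y\}$ independently with probability $(p_{xy}+p_{yx})/2$. We call the embedding *truncated* if $M$ is symmetric and every link is $s\mapsto\max(0,\min(s,1))$. This is the model of [SSSG20], except that $M$ may have negative eigenvalues.

Let $G$ have edge set $E$ and degrees $D_x$. Its *clustering coefficient* is three times its number of triangles, divided by $\sum_x\binom{D_x}{2}$.

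**Definition 1.1.** An embedding *retains* a fraction $\rho$ of the triangles of $G$ if a uniformly random triangle of $G$ appears in the generated graph with probability $\rho$. It is *$\Lambda$-sparse* if it generates at most $\Lambda|E|$ edges in expectation.

Sparsity is needed because the complete graph retains everything. Our main result is the following.

**Theorem 1.2.** *Let $0<\tau\le 1/4$.*

*(a) Let $0<\eta\le1/2$. Every graph with clustering coefficient at least $\tau$ has a truncated embedding of rank $O(\tau^{-2}\eta^{-3}\log^2(1/\eta))$ that retains at least a $1-\eta$ fraction of its triangles. Each vertex $x$ gets degree at most $\Lambda D_x$, where $\Lambda=O(\tau^{-2}\eta^{-3}\log(1/\eta))$.*

*(b) For every $\Lambda\ge1$, there are a constant $c$ and arbitrarily large $c$-regular graphs with clustering coefficient at least $\tau$, for which every $\Lambda$-sparse embedding of rank $d\geq1$ retains at most a fraction*
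$$O\Big(\tau\sqrt{d\log(1/\tau)}\Big)$$
*of the triangles.*

*All implied constants are absolute.*

Thus the worst-case rank needed to retain any fixed fraction of the triangles is $1/\tau^2$, up to a factor of $\log(1/\tau)$.

Part (a) can be applied to any subgraph. Suppose $G$ has a $(c,\Delta)$-triangle foundation in the sense of [SSSG20], meaning $\Delta n$ triangles among the vertices of degree at most $c$. These vertices induce a graph with clustering coefficient at least $6\Delta/c^2$. So rank $O(c^4/\Delta^2)$ retains 99% of the foundation.

Part (b) has an implication for overlapping communities. In its graphs, each vertex belongs to $k\approx1/\tau$ cliques. The coordinates of an embedding are often read as interests, which suggests that $d$ coordinates can hold about $d$ memberships per vertex. In these graphs they can hold only about $\sqrt d$.

### 1.1 Reproducing the triangle counts

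Theorem 1.2(a) keeps the actual triangles of $G$ and pays with extra edges. For a generative model, one wants the right degrees and the right number of triangles in every part of the network. Constant rank achieves this as well.

**Theorem 1.3.** *For every $0<\varepsilon<1$, every graph $G$ has a truncated embedding of rank $O(\varepsilon^{-10})$ with the following properties.*

1. *Each vertex $x$ has expected degree at most $D_x$, and the expected number of edges is at least $(1-\varepsilon)|E|$.*
2. *For every vertex set $S$, the expected number of triangles generated inside $S$ differs from the number in $G$ by at most $\varepsilon\sum_x D_x^2$.*

This is a weak regularity lemma for sparse graphs, with a bounded rank in place of a bounded number of parts. Applied to the vertices of degree at most $c$, it reproduces $\Delta$ to within $\varepsilon c^2$, with rank independent of $n$ and $c$.

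### 1.2 Alternate models

Theorem 1.2(b) does not depend on how the embedding was computed. It covers logistic links and symmetrized softmax, whose normalizing constant is absorbed into $f_x$. It covers logistic regression on Hadamard products, since that score is bilinear. It also covers links that decrease with Euclidean or hyperbolic distance in $d$ dimensions, because squared Euclidean distances have rank at most $d+2$ and hyperbolic cosines of distances have rank at most $d+1$.

The results have limits. Our constructions use negative eigenvalues, as they must by [SSSG20], and their entries grow with $n$. The constant $c$ in part (b) comes from Ramsey's theorem and is extremely large. We make no claim about what training algorithms find, and we report no experiments.

### 1.3 Broader context

Exact representation by thresholded dot products is the subject of *sign-rank*. The classical lower bounds use counting [AFR85] or spectral estimates [Fo02, AMY16]. Strong separations for exact representation have been proved recently [AAB+26, BJ26]. Bindua et al. [BHKR26] prove lower bounds that tolerate errors, for other matrices. Our bound must hold even when the embedding discards almost all the edges. Counting parameters stops at rank about $k$, since $k$ community labels describe a vertex, and reaching $k^2$ is our main technical task.

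On the positive side, random projection gives dimension $O(\log n)$ times the inverse square of the margin; see [BBKP26] for a sharp form. Theorem 1.2 has no factor of $\log n$ in its upper bound and no margin assumption in its lower bound. Gupta, Roughgarden and Seshadhri [GRS16] showed that disjoint dense clusters contain a $\mathrm{poly}(\tau)$ fraction of the triangles. Retaining nearly all of them requires clusters that overlap.

Our constructions combine known ingredients: the cleaning step of [GRS16], MinHash [Br97], feature hashing [WDL+09], the squared-difference test for equality [CMST20, GHIS25], and the potential function proof of weak regularity [FK99, TTV09]. The lower bound borrows a sampling argument for leverage scores from [CLM+15], and the permutation argument of Vapnik and Chervonenkis [VC71].

## 2 High-level description of the proof

This section sketches Theorem 1.2(b). The full proof is in Section 3, and the constructions are in Section 4.

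The hard graph has vertex set $[q]^k$, for very large $q$. Two vertices are adjacent if they agree in some coordinate. Each vertex lies in $k$ cliques, and the clustering coefficient is about $1/k$.

For the sketch, assume that the embedding consists of vectors with $u_x\cdot v_y=0$ on retained edges and $u_x\cdot v_y\neq0$ on non-edges. Assume also that each vertex $x$ has $k$ *twins*. The $j$th twin differs from $x$ only in coordinate $j$, and the embedding treats it like $x$ in the other $k-1$ cliques.

Consider a retained edge $(x,y)$ with $x_i=y_i$. Then $v_y$ is orthogonal to every twin of $x$ except the $i$th. Sample $t$ retained edges at $y$, and let $Z$ be the span of all the twins that they show to be orthogonal to $v_y$. By symmetry, one more edge $(x,y)$ adds at most $d/t$ dimensions to $Z$ on average.

So, modulo $Z$, the twins of $x$ span at most about $d/t+1$ dimensions. The $i$th twin is outside the span of the others, because $v_y$ separates it from them. At most $d/t+1$ twins can have that property. Hence $x$ and $Z$ determine a list of about $d/t$ coordinates that contains $i$.

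But $Z$ says little about $y$. It depends on $t$ coordinates of $y$, and on which of the sampled edges were retained. If $t$ is a small fraction of $k$, the index $i$ stays nearly uniform, and the list must have length $\Omega(k)$. This gives $d=\Omega(tk)=\Omega(k^2)$.

### 2.1 Dealing with inequalities and varying scales

An actual embedding supplies only the signs of dot products, and their magnitudes can vary without bound. We recover approximate equations from the rank constraint. We tile $[q]^k$ by small cubes whose faces are rarely cut by any fixed hyperplane. On a typical face, almost every function $x\mapsto u_x\cdot v_y$ is then nearly proportional to one of a few *templates*.

Each sampled edge now gives a quadratic constraint on $v_y$, and an ellipsoid replaces the subspace $Z$. The constraint depends on two real constants of proportionality, which could in principle encode all of $y$. However, they affect the list only through polynomials of low degree. They are therefore worth only $O(\log k)$ bits, and this is the source of the logarithm in the theorem.

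## 3 Proof of Theorem 1.2(b)

A *contact* is a triple $(x,i,y)$ with $x,y\in[q]^k$, $i\in[k]$ and $x_i=y_i$. Random contacts are uniform. Most of the work goes into the following statement about embeddings that generate no false edges.

**Proposition 3.1.** *For all $k,r\ge2$ and all sufficiently large $q$, the following holds. Let $u_x,v_y\in\mathbb R^r$ for $x,y\in[q]^k$. Suppose $F(x,y)=u_x\cdot v_y$ is never zero, and is positive whenever $x$ and $y$ differ in every coordinate. Then a random contact satisfies*
$$\Pr[F(x,y)<0]=O\big(\sqrt{r\log k}/k\big).$$

### 3.1 The basic tools

**Lemma 3.2** (Erdős [Er64]). *For all $k,\ell$ and $\gamma>0$, and all large $q$, every subset of $[q]^k$ of density at least $\gamma$ contains a product of $k$ sets of size $\ell$.*

Call a sequence in $\mathbb R^r$ *orderly* if the determinants of all its $r$-term subsequences have the same nonzero sign.

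**Lemma 3.3.** *If $u_1,\dots,u_{2m}$ is orderly and $w\ne0$, then $(u_{2a-1}\cdot w)(u_{2a}\cdot w)\le0$ for at most $2r$ values of $a$.*

*Proof.* At most $r-1$ of the vectors are orthogonal to $w$. By Cramer's rule, any $r+1$ of them satisfy a linear relation whose coefficients strictly alternate in sign. Their dot products with $w$ therefore cannot strictly alternate. So at most $r-1$ of the products are negative. ∎

**Lemma 3.4.** *Fix at most $m$ polynomials of degree at most $D$ in variables $(w,a)\in\mathbb R^b\times\mathbb R^2$, where $m,D\ge2$. Consider any list of statements "there exists $a$ such that $\Psi(w,a)$", where each $\Psi$ depends only on the signs of these polynomials. As $w$ varies, the list takes at most $(mD)^{O(b)}$ different vectors of truth values.*

*Proof.* We use two standard facts [BPR06, Chapters 5, 7 and 11]. First, two applications of Collins' projection operator produce $m'=(mD)^{O(1)}$ polynomials in $w$, of degree $D'=D^{O(1)}$, with the following property. On each connected component of each of their sign conditions, the set of sign vectors that the original polynomials take on $\{w\}\times\mathbb R^2$ is constant. Second, the sign conditions of $m'$ polynomials of degree $D'$ in $\mathbb R^b$ have at most $(O(m'D'))^b$ connected components in total. ∎

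We also use the standard fact that $N$ affine halfspaces, in a space of dimension at most $D\le N$, have at most $(eN/D)^D$ membership patterns.

### 3.2 The main argument

We now prove Proposition 3.1. We may assume that $k$ is large and $r\le k^2$, since otherwise the bound is trivial. After a perturbation that changes no sign of $F$, any $r$ of the vectors $u_x$ are linearly independent. Set
$$\gamma=1/k,\qquad \epsilon^2=2^{-k}/(25k).$$
We take $m$ large in terms of $k$ and $r$, and then $q$ large in terms of $m$. The proof has three parts.

*Part 1, find templates.* Almost every contact with $F<0$ is described, on a cube around $x$, by a template and two real numbers.

*Part 2, build short lists.* A vertex and an ellipsoid determine a short list of candidate coordinates.

*Part 3, predict the shared coordinate.* An ellipsoid built from a few contacts of $y$ often puts the correct coordinate on the list. A counting argument limits how often this can happen.

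**Part 1: Finding templates**

A *box* is a product $X_1\times\dots\times X_k\subseteq[q]^k$ with all $|X_j|=2m$. It is *orderly* if the vectors $u_x$ along each of its axis-parallel lines, in increasing order, form an orderly sequence.

**Claim 3.5.** *Disjoint orderly boxes cover all but a $\gamma$ fraction of $[q]^k$.*

*Proof.* We remove boxes greedily, so it suffices to find one in any set of density $\gamma$. By Lemma 3.2, such a set contains a product with $|X_1|\gg\dots\gg|X_k|\gg m$. Color each $r$-subset of $X_1$ by the signs of its determinants on all lines in direction 1. The number of colors does not depend on $|X_1|$. By Ramsey's theorem, we can shrink $X_1$ to a monochromatic set of size $2m$. Repeat for $X_2,\dots,X_k$. ∎

In each box, split each $X_j$ into $m$ consecutive pairs. For $x$ in the box and $S\subseteq[k]$, let $x^S$ be obtained by replacing $x_j$ with its partner for every $j\in S$. The *near face* of $(x,i)$ is $\{x^S:i\notin S\}$. The *far face* is $\{x^S:i\in S\}$.

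Take a random contact, and condition on $i$, on the box containing $x$, and on $x_i$. Each of the two faces is now uniform among $m^{k-1}$ possibilities. The vertex $y$ is uniform in $Y=\{y:y_i=x_i\}$, and is independent of $x$. The next two claims hold under this conditioning, for either face.

Say that $w\in\mathbb R^r$ *cuts* a face if $u_z\cdot w$ takes both a positive and a negative value on it.

**Claim 3.6.** *Any fixed $w$ cuts the face with probability at most $\beta=2^{k+1}kr/m$.*

*Proof.* If $w$ cuts the face, then $w\ne0$, and the values at the ends of some edge of the face have product at most zero. There are at most $k2^k$ edges. Given its line, each edge is uniform among $m$ consecutive pairs. Apply Lemma 3.3. ∎

Put $L_{y,y'}(z)=\ln|F(z,y)/F(z,y')|$. Call $y$ and $y'$ *close* on a face if the maximum and minimum of $L_{y,y'}$ there differ by at most $\epsilon$. Call the face *tame* if there are at most $r$ *representatives* in $Y$ such that all but a $\gamma$ fraction of $Y$ is close to a representative.

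**Claim 3.7.** *The face is tame with probability at least $1-\gamma$.*

*Proof.* Fix vertices $y^0,\dots,y^r\in Y$. Call a face *wild* if no two of them are close on it, and let $\sigma$ be the probability of a wild face. We first show that $\sigma$ is small. Choose a base vertex in each face, and set $\ell=\ln((r+1)!)$.

Let $L=L_{y^a,y^b}$ with $a\neq b$, and let $J$ be an interval of length $2\ell$. Suppose a face is wild and the value of $L$ at its base vertex lies in $J$. Then $L$ takes values strictly on both sides of some $\theta\in\epsilon\mathbb Z$ within distance $2\epsilon$ of $J$. So $F(z,y^a)^2-e^{2\theta}F(z,y^b)^2$ takes both signs on the face. Hence one of the two vectors $v_{y^a}\pm e^\theta v_{y^b}$ cuts it. By Claim 3.6,
$$\Pr[\text{wild and }L(\text{base vertex})\in J]\le\beta':=2(2\ell/\epsilon+5)\beta. \tag{1}$$

If $\sigma>0$, let $z^0,\dots,z^r$ be the base vertices of independent random wild faces. Expand $\det\big(F(z^a,y^b)\big)$ over permutations. For permutations $\pi\ne\pi'$, the logarithm of the absolute ratio of their terms is
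$$\sum_a L_{y^{\pi(a)},y^{\pi'(a)}}(z^a).$$
Pick $a$ with $\pi(a)\ne\pi'(a)$, and condition on the other base vertices. By (1), the sum lies in $[-\ell,\ell]$ with probability at most $\beta'/\sigma$.

Suppose $\sigma>((r+1)!)^2\beta'$. Then, for some outcome, every two terms differ in absolute value by a factor greater than $(r+1)!$. The largest term outweighs all the others together, so the determinant is nonzero. This contradicts $\operatorname{rank}F\le r$. Hence $\sigma\le((r+1)!)^2\beta'$.

Now draw $y^0,\dots,y^r$ independently from $Y$. On a face that is not tame, each new vertex is close to none of the earlier ones with probability at least $\gamma$. Such a face is therefore wild with probability at least $\gamma^r$. It follows that
$$\Pr[\text{not tame}]\le\gamma^{-r}((r+1)!)^2\beta',$$
which is at most $\gamma$ for large $m$. ∎

Suppose both faces of $(x,i)$ are tame, and fix their representatives. For each near representative $y'$ and far representative $y''$, define a *template*
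$$\phi(S)=\begin{cases}-|F(x^S,y')|&\text{if }i\notin S,\\ \phantom{-}|F(x^S,y'')|&\text{if }i\in S.\end{cases}$$
All other pairs $(x,i)$ have no templates. Thus each pair has at most $r^2$ templates.

A template $\phi$ and positive reals $a=(a_0,a_1)$ define a linear map $T$ from $\mathbb R^r$ to functions of $S$:
$$(Tv)(S)=\frac{u_{x^S}\cdot v}{\psi(S)},\qquad \psi(S)=\begin{cases}\phi(S)/a_0&\text{if }i\notin S,\\ \phi(S)/a_1&\text{if }i\in S.\end{cases} \tag{2}$$
We call any such $T$ a *chart* of $(x,i)$. A contact $(x,i,y)$ is *good* if some chart of $(x,i)$ has $|(Tv_y)(S)-1|\le\epsilon$ for all $S$. Fix one such chart for each good contact. Let $\rho$ be the probability that a random contact is good.

**Claim 3.8.** $\Pr[F(x,y)<0]\le\rho+7/k$.

*Proof.* Consider the following events, with bounds on their probabilities.

- The vertex $x$ is in no box ($\gamma$).
- One of the two faces is not tame ($2\gamma$).
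- On one of the two faces, $y$ is close to no representative although the face is tame ($2\gamma$).
- The vector $v_y$ cuts the near face ($\beta\le\gamma$).
- For some $j\ne i$, the coordinate $y_j$ equals $x_j$ or its partner ($2k/q\le\gamma$).

Suppose none of them occurs and $F(x,y)<0$. Then $F(\cdot,y)$ is negative on the whole near face. It is positive on the far face, whose vertices differ from $y$ in every coordinate. Take the template given by representatives close to $y$. Choose $a_0,a_1$ so that $Tv_y$ has maximum 1 on each face. All its values then lie in $[e^{-\epsilon},1]$, so the contact is good. ∎

It remains to bound $\rho$. We may assume $\rho>0$.

**Part 2: Building short lists**

Let $S$ be a uniform subset of $[k]$, and write $\|g\|^2=\mathbf E_S[g(S)^2]$. Note that $\|g\|^2\le2^{-k}/25$ implies $|g(S)|\le1/5$ for every $S$. For a chart $T$, let $A(T)$ be the positive semidefinite matrix with
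$$v^{\top}A(T)v=\operatorname{Var}_S[(Tv)(S)].$$

Fix a real $p\ge1$, and let $B$ be a positive definite $r\times r$ matrix. Call $i$ a *candidate* for $(x,B)$ if some chart $T$ of $(x,i)$ satisfies both
$$\operatorname{tr}\big(A(T)(A(T)+B)^{-1}\big)\le p \tag{3}$$
and
$$\min_v\big(\|Tv-1\|^2+v^{\top}Bv\big)\le2^{-k}/25. \tag{4}$$

**Lemma 3.9.** *Every pair $(x,B)$ has at most $100p$ candidates.*

*Proof.* Let $I$ be the set of candidates, and suppose $|I|>100p$. For $i\in I$, let $T_i$ be a chart satisfying (3) and (4). Let $\psi_i$ be its denominator in (2), and let $v^i$ attain the minimum in (4). Put $g_i(S)=u_{x^S}\cdot v^i$. By (4), $|g_i/\psi_i-1|\le1/5$ everywhere. So $g_i(S)$ is positive if $i\in S$ and negative otherwise, and $|g_i|\ge\frac45|\psi_i|$.

For independent uniform $i,j\in I$, symmetry gives $|\psi_i(S)|\ge|\psi_j(S)|$ with probability at least $1/2$. Hence we can fix $j$ such that
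$$\Pr_{i,S}\big[\,|\psi_i(S)|\ge|\psi_j(S)|\,\big]\ge1/2. \tag{5}$$

Choose a basis in which the form $B$ is the identity and $A(T_j)$ is diagonal. By (3), at most $2p$ diagonal entries exceed 1. Let $Z$ be spanned by the constant function and the images under $T_j$ of the corresponding basis vectors. Then $\dim Z\le3p$. On the span of the remaining basis vectors, $A(T_j)\preceq B$. Therefore
$$\operatorname{dist}(T_jv,Z)^2\le v^{\top}Bv\quad\text{for all }v.$$

Apply this to $v^i$, for which $T_jv^i=g_i/\psi_j$, and multiply pointwise by the sign of $\psi_j$. By (4), we obtain functions $h_i$, all in one space of dimension at most $3p$, with
$$\left|h_i(S)-\frac{g_i(S)}{|\psi_j(S)|}\right|\le\frac15\quad\text{for all }i\in I\text{ and all }S.$$

Say that $S$ *reveals* $i$ if $|h_i(S)|>1/5$. In that case, $h_i(S)$ is positive exactly when $i\in S$. Whenever the event in (5) holds, $|h_i(S)|\ge3/5$, so $S$ reveals $i$. Hence at least a third of all sets $S$ reveal at least $|I|/4$ indices.

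The vectors $(h_i(S))_{i\in I}$ lie in a subspace of dimension at most $3p$. So the $2|I|$ tests $h_i(S)>1/5$ and $h_i(S)<-1/5$ have at most $(2e|I|/3p)^{3p}$ outcomes. An outcome that reveals $|I|/4$ indices is shared by at most a $2^{-|I|/4}$ fraction of all sets. Thus
$$\tfrac13\le(2e|I|/3p)^{3p}\,2^{-|I|/4}.$$
With $\omega=|I|/3p$, this implies $2^{\omega/4}\le8\omega$. That is false for $\omega>32$, a contradiction. ∎

**Part 3: Predicting the shared coordinate**

Let $1\le t\le k/4$ be an integer to be chosen, and set $p=\max(1,4r/(\rho t))$. Consider the following experiment.

1. Draw $y$ uniformly from $[q]^k$.
2. Given $y$, draw independent uniform contacts $(s_l,i_l,y)$ for $l=1,\dots,t$. Let $A_l=A(T)$ if the $l$th contact is good with chart $T$, and $A_l=0$ otherwise. Let $\nu$ be the number of good contacts among these.
3. Put $B=\lambda I_r+\sum_{l=1}^tA_l$. Here $\lambda>0$ is a fixed number with $\lambda|v_z|^2\le\epsilon^2$ for every vertex $z$.
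4. For each $j\in[k]$, independently draw a uniform *test vertex* $\xi_j$ whose $j$th coordinate is $y_j$.

Call $j$ *fresh* if it is not among $i_1,\dots,i_t$. Let $N$ be the number of fresh $j$ such that $j$ is a candidate for $(\xi_j,B)$. We bound $\mathbf E[N]$ from both sides.

**Claim 3.10.** $\mathbf E[N]\ge\rho k/2$.

*Proof.* Draw $i_0$ uniformly, put $s_0=\xi_{i_0}$, and define $A_0$ as in step 2. Given $y$, the contacts numbered $0,\dots,t$ are independent and identically distributed. The $t+1$ numbers $\operatorname{tr}(A_l(A_0+B)^{-1})$ are nonnegative, sum to at most $r$, and have equal expectations. By Markov's inequality, the one with $l=0$ exceeds $p$ with probability at most $\rho/4$.

The indices $i_1,\dots,i_t$ are independent of contact 0. So, with probability at least $\rho(1-t/k)\ge3\rho/4$, contact 0 is good and $i_0$ is fresh. In that event its chart satisfies (4), because $v=v_y$ gives a value of at most $(t+2)\epsilon^2\le k\epsilon^2$.

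Hence, with probability at least $\rho/2$, the index $i_0$ is fresh and is a candidate for $(\xi_{i_0},B)$. This probability equals $\mathbf E[N]/k$. ∎

**Claim 3.11.** *For an absolute constant $C\geq1$, we have $\mathbf E[N]\le146p+\rho t\log_2(2k^C)$.*

*Proof.* Condition on $(s_l,i_l)$ for $l=1,\dots,t$, but not on $y$. Let $J$ be the set of fresh indices. The coordinates $y_j$ with $j\in J$ remain independent and uniform. So the test vertices $\xi_j$, $j\in J$, are independent and uniform in $[q]^k$. We can generate them by drawing a list of $|J|$ vertices, and assigning its entries to $J$ by a uniform bijection. Condition on the list as well.

The *table* of a positive definite matrix records the set of candidates for each entry of the list. Let $\mathcal B_b$ be the family of all matrices $\lambda I_r+\sum_{l\in K}A(T_l)$, where $K\subseteq[t]$ has size $b$ and $T_l$ is any chart of $(s_l,i_l)$. These families are fixed by the conditioning, and $B\in\mathcal B_\nu$.

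We claim that $\mathcal B_b$ produces at most $k^{Cb}$ tables. This is clear for $b=0$. Otherwise, there are at most $(tr^2)^b$ choices of $K$ and the templates. For each choice, the entries of $B$ are quadratic polynomials in $2b$ real parameters. Take an entry of the list, an index, and a template for that pair. Write $A=A(T)$, $H=B+T^*T$ and $e=T^*1$. The matrices $A+B$ and $H$ are positive definite, so (3) and (4) read
$$\operatorname{tr}\big(A\operatorname{adj}(A+B)\big)\le p\det(A+B),$$
$$(1-2^{-k}/25)\det H\le e^{\top}\operatorname{adj}(H)\,e.$$
These are polynomial inequalities of degree at most $2r$ in the $2b$ parameters and $(a_0,a_1)$. There are $O(k^2r^2)$ of them in all. Being a candidate is an existential statement about $(a_0,a_1)$. Lemma 3.4, with $r\le k^2$ and $t\le k$, gives the claimed count.

Now fix one table. Let $N'$ be the number of entries that the bijection sends to one of their own candidates. By Lemma 3.9,
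$$\mathbf E\big[2^{N'}\big]=\sum_{a}\mathbf E\binom{N'}{a}\le\sum_{a\le|J|}\binom{|J|}{a}\frac{(100p)^a}{|J|(|J|-1)\cdots(|J|-a+1)}\le e^{100p}.$$
The actual matrix $B$ may depend on the bijection, but its table is one of those counted for $b=\nu$. Summing over all $b$ and all tables gives
$$\mathbf E\big[2^N(2k^C)^{-\nu}\big]\le\sum_{b\ge0}2^{-b}e^{100p}=2e^{100p}.$$
Remove the conditioning and apply Jensen's inequality. Since $\mathbf E[\nu]=\rho t$ and $1+100p\log_2e\le146p$, the claim follows. ∎

Choose $t=\lfloor k/(4\log_2(2k^C))\rfloor=\Theta(k/\log k)$. The two claims give
$$\rho k/4\le146\max\big(1,\,4r/(\rho t)\big).$$
So either $\rho=O(1/k)$, or $\rho^2=O(r/(kt))=O(r\log k/k^2)$. With Claim 3.8, this proves Proposition 3.1. ∎

### 3.3 From contacts to triangles

Set $k=\lfloor1/(2\tau)\rfloor\geq 2$. We may assume $d\le k^2$. Fix $q\ge2k$ so that Proposition 3.1 holds for all $r\le k^2+1$.

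Let $H$ be the graph on $[Q]^k$ in which distinct vertices are adjacent when they share a coordinate. We take $Q$ large in terms of $k,q,\Lambda$, and $o(1)$ refers to $Q\to\infty$. The graphs of Theorem 1.2(b) are disjoint unions of copies of $H$.

The graph $H$ is regular of degree $(1+o(1))kQ^{k-1}$. Call an edge *simple* if its ends share exactly one coordinate. All but an $o(1)$ fraction of the edges are simple. Each simple edge lies in $(1+o(1))Q^{k-1}$ triangles, and no edge lies in more than $kQ^{k-1}$. So the clustering coefficient is $(1+o(1))/k\ge\tau$.

It also follows that a random edge of a random triangle is within $o(1)$ in total variation of a random simple edge. The fraction of triangles retained in a copy of $H$ is therefore at most
$$\rho_1+1/k+o(1), \tag{6}$$
where $\rho_1$ is the fraction of its ordered simple edges with $p_{xy}\ge1/k$.

By Markov's inequality, a $\Lambda$-sparse embedding is $k\Lambda$-sparse on all but a $1/k$ fraction of the copies. Fix such a copy. At most a fraction $\delta=k^3\Lambda/Q$ of its ordered pairs have $x\neq y$ and $p_{xy}\ge1/k$.

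Since $f_x$ is nondecreasing, there is a number $\theta_x$, different from every $M_{xy}$, such that $p_{xy}\ge1/k$ exactly when $M_{xy}>\theta_x$. Put $F(x,y)=\theta_x-M_{xy}$. This matrix has rank at most $r=d+1$ and no zero entry.

Restrict $F$ to a copy of $[q]^k$, using an independent random injection $[q]\to[Q]$ in each coordinate. A pair that differs in all coordinates maps to a uniform such pair, so it has $F<0$ with probability at most $2\delta$. Thus the hypothesis of Proposition 3.1 fails with probability at most $2\delta q^{2k}\le1/k$.

At least half of the contacts of $[q]^k$ share exactly one coordinate, and each of these maps to a uniform ordered simple edge. Taking expectations,
$$\rho_1/2\le O\big(\sqrt{r\log k}/k\big)+1/k.$$
Substitute this into (6), and add $1/k$ for the discarded copies. The retained fraction is $O(\sqrt{d\log k}/k)=O(\tau\sqrt{d\log(1/\tau)})$. ∎

## 4 Details of the constructions

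Both constructions first describe the graph by a large number of communities, with few at each vertex. The next lemma compresses such a description. It makes every error strongly negative, so that truncation turns an error into a missing edge and never into a false one.

**Lemma 4.1.** *Let $C_1,C_2,\dots$ be finitely many vertex sets, of which $k_x$ contain $x$. Let $M=\sum_i(a_ib_i^{\top}+b_ia_i^{\top})$, where $a_i,b_i\in\mathbb R^n$ are supported on $C_i$. For every integer $h\ge1$ and every $L>0$, there is a random symmetric matrix $M'$ of rank at most $5h$ with the following property. Each entry $M'_{xy}$ equals $M_{xy}$ with probability at least $1-k_xk_y/h$, and is at most $-L$ otherwise.*

*Proof.* Place the indices $i$ independently and uniformly into $h$ buckets. Define
$$M'_{xy}=\sum_{i,j}\big(a_i(x)b_j(y)+b_i(x)a_j(y)-L'(i-j)^2\big),$$
where the sum is over $i,j$ in a common bucket with $x\in C_i$ and $y\in C_j$. Expanding the square shows that each bucket contributes rank at most 5.

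With probability at least $1-k_xk_y/h$, only terms with $i=j$ occur, and then $M'_{xy}=M_{xy}$. Otherwise $M'_{xy}\le-L$, provided $L'$ is large enough. ∎

Apply this to the cliques given by $j\le k$ coordinates of the graph $H$, with $h=6j^2$. Rank $30j^2$ then retains an $\Omega(j/k)$ fraction of the triangles. So the dependence on $\sqrt d$ in Theorem 1.2(b) is correct throughout the range $d\le k^2$.

### 4.1 Proof of Theorem 1.2(a)

Set $\kappa=\eta\tau/48$. Repeatedly delete any edge $\{x,y\}$ that lies in fewer than $\kappa(D_x+D_y)$ triangles of the current graph. Here $D$ always denotes the original degree.

An edge in a triangle has $D_x+D_y\le2(D_x+D_y-2)$. So the deletions destroy at most $4\kappa\sum_x\binom{D_x}2$ triangles, which is at most an $\eta/4$ fraction of them. Let $N(x)$ be the neighborhood of $x$ in the remaining graph. Each remaining edge satisfies
$$|N(x)\cap N(y)|\ge\kappa\,|N(x)\cup N(y)|\qquad\text{and}\qquad D_y\le D_x/\kappa.$$

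Run $k=\lceil\kappa^{-1}\ln(12/\eta)\rceil$ independent rounds. In each round, order the vertices at random, and let every non-isolated $x$ choose the first vertex of $N(x)$. The vertices that make the same choice form a community. Two vertices do so with probability $|N(x)\cap N(y)|/|N(x)\cup N(y)|$. Hence each remaining edge lies in some community with probability at least $1-\eta/12$.

In one round, the expected size of the community of $x$ is at most
$$\sum_y\frac{|N(x)\cap N(y)|}{|N(x)|}\le\frac1{|N(x)|}\sum_{z\in N(x)}D_z\le D_x/\kappa.$$
Put $\Lambda=12k/(\kappa\eta)$. If the communities of $x$ have total size greater than $\Lambda D_x$, remove $x$ from all of them. This happens with probability at most $\eta/12$.

Let $M_{xy}$ count the communities containing both $x$ and $y$. Apply Lemma 4.1 with $h=\lceil12k^2/\eta\rceil$. The truncated embedding $M'$ joins only pairs that share a community, so $x$ has degree at most $\Lambda D_x$.

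A remaining triangle is lost only if one of its three edges lies in no community, one of its three vertices is removed, or one of its three entries is changed by Lemma 4.1. The total probability is at most $9\eta/12$. Some outcome therefore loses at most an $\eta$ fraction of all triangles. The rank $5h$ and the factor $\Lambda$ are as claimed. ∎

### 4.2 Proof of Theorem 1.3

Isolated vertices can be given zero rows, so assume there are none. Write $G$ also for the adjacency matrix. Put $W=\sum_xD_x^2$ and $\theta=\varepsilon/16$. We ignore diagonals, and use the inner product
$$\langle X,Y\rangle=\sum_{x\ne y}\sqrt{D_xD_y}\,X_{xy}Y_{xy}.$$

Let $\mathcal K$ be the polytope of symmetric matrices with entries in $[0,1]$, zero diagonal, and row sums $D_x$. It contains $G$, and $\|G\|^2\le W$. By Lagrange multipliers, the point $P$ of $\mathcal K$ nearest to a symmetric matrix $M$ is the truncation of
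$$M_{xy}+(\alpha_x+\alpha_y)/\sqrt{D_xD_y} \tag{7}$$
for suitable reals $\alpha_x$. Define
$$\Psi(M)=\max_{P'\in\mathcal K}\big(\langle M,P'-G\rangle-\|P'\|^2/2\big).$$
The maximum is attained at $P$. So $\Psi$ has gradient $P-G$, which is 1-Lipschitz in $M$. Also $\Psi(0)\le0$, and $\Psi\ge-W/2$ everywhere.

We build $M$ in the form required by Lemma 4.1, starting from $M=0$. Put $\omega_x=D_x^2/W+D_x/(2|E|)$, so that $\sum_x\omega_x=2$. We track the potential
$$\Phi=\Psi(M)/W+2\theta^4\sum_x\omega_xk_x.$$

**Claim 4.2.** *Suppose that, on some set $S$, the expected triangle count of $P$ differs from that of $G$ by more than $\varepsilon W/2$. Then we can add terms to $M$ that decrease $\Phi$ by at least $8\theta^3$.*

*Proof.* Let $R=P-G$. Sum over ordered triples in $S$, and replace $P$ by $G$ one edge at a time. This gives $U,V\in\{P,G\}$ with
$$\Big|\sum_{x,y,z\in S}R_{xy}U_{xz}V_{yz}\Big|>\varepsilon W.$$

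Set to zero each entry of $U$ and $V$ whose two vertices have degrees differing by a factor greater than $1/\theta$. For such a pair $(x,z)$,
$$\sum_y|R_{xy}|V_{yz}\le2\min(D_x,D_z)\le2\theta(D_x+D_z).$$
So the change to $U$ moves the sum by at most $4\theta W$, and the same holds for $V$. The sum still has absolute value at least $8\theta W$.

Select each $z\in S$ independently with probability $1/D_z$. For a selected $z$, form sets $X_z,Y_z\subseteq S$ by including each $x$ in $X_z$ with probability $U_{xz}$ and each $y$ in $Y_z$ with probability $V_{yz}$, all independently. Put
$$\Gamma_{xy}=\sum_{z\text{ selected}}\frac{D_z}{\sqrt{D_xD_y}}\,\mathbf 1[x\in X_z]\,\mathbf 1[y\in Y_z].$$
Then $\mathbf E[\Gamma_{xy}]=\sum_{z\in S}U_{xz}V_{yz}/\sqrt{D_xD_y}\le1$ for $x,y\in S$. Hence $|\mathbf E\langle R,\Gamma\rangle|\ge8\theta W$.

The summands of $\Gamma_{xy}$ are independent and at most $1/\theta$. So $\mathbf E[\Gamma_{xy}^2]\le(2/\theta)\mathbf E[\Gamma_{xy}]$, and therefore $\mathbf E\|\Gamma\|^2\le2W/\theta$.

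Add $\pm2\theta^2(\Gamma+\Gamma^{\top})$ to $M$, with sign opposite to that of $\mathbf E\langle R,\Gamma\rangle$. In expectation, $\Psi/W$ falls by at least $32\theta^3-16\theta^3=16\theta^3$.

The new communities are the sets $X_z\cup Y_z$. In expectation, a vertex $x$ joins at most $\sum_z(U_{xz}+V_{xz})/D_z\le2/\theta$ of them. So the second term of $\Phi$ rises by at most $8\theta^3$ in expectation. Some outcome has the required decrease. ∎

Since $\Phi\ge-1/2$, the process stops. At that point, $P$ has every triangle count correct to within $\varepsilon W/2$. Also $\Phi\le0$, so $\sum_x\omega_xk_x\le1/(4\theta^4)$.

In (7), replace $M$ by the matrix $M'$ of Lemma 4.1, with $h=\lceil\theta^{-10}\rceil$ and $L$ large. This gives a truncated embedding of rank at most $5h+2$. Each probability $P_{xy}$ is either unchanged or set to zero, so no expected degree exceeds $D_x$. It is set to zero with probability at most
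$$\min(1,k_xk_y/h)\le(k_x+k_y)/(2\sqrt h).$$

Setting $P_{xy}$ to zero removes $P_{xy}$ expected edges, and at most $P_{xy}\min(D_x,D_y)$ expected triangles. Summing over pairs,
$$\mathbf E\left[\frac{\text{triangles removed}}{W}+\frac{\text{edges removed}}{2|E|}\right]\le\frac1{2\sqrt h}\sum_x\omega_xk_x\le\frac\theta8.$$
Any outcome that meets this bound satisfies both conclusions of the theorem. ∎
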